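\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\sC}{\mathscr C}
\newcommand{\eps}{\varepsilon}

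\begin{document}

\begin{center}
{\Large\bf A Wiener-Wigner transfer principle\\[2pt] for random matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\small
\noindent{\bf Abstract}: We consider tuples of $N\times N$ Hermitian random matrices, with bounded fourth spectral moments, that are functions of a Gaussian vector of arbitrary dimension. Suppose that these functions are $O(N^{-1/2})$-Lipschitz for the Hilbert-Schmidt norm. We show that, along a subsequence and up to an arbitrarily small normalized $L^2$ error, the matrices are then non-commutative polynomials in deterministic matrices and in matrices that behave as independent GUE matrices. No independence of the entries and no invariance is assumed. If only the Dirichlet energy is bounded, a similar representation holds with general Gaussian matrices. The proofs rest on a dimension-free matrix version of the Peccati-Tudor theorem. We also obtain a fourth moment theorem for matrices with entries in a fixed Wiener chaos and vanishing influence parameter, which contains a theorem of Nourdin, Peccati and Speicher. Finally, we show that every limit law of unitarily invariant, uniformly log-concave ensembles is realized in a free group factor.

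\medskip
\noindent{\bf Key words}: Asymptotic Freeness; Fourth Moment Theorem; Gaussian Equivalence; Random Matrices; Semicircular Families; Wiener Chaos; Wigner Chaos.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification:} 46L54, 60B20, 60F05, 60H07.
}

\section{Introduction}

Let $W$ be a standard Brownian motion, and let $S$ be a free Brownian motion on a tracial $W^*$-probability space $(\mathscr A,\varphi)$. The multiple integrals of order $n$ with respect to $W$ form the $n$th {\it Wiener chaos} \cite{NPbook}. Those with respect to $S$, written $I^S(h)$, form the $n$th {\it Wigner chaos} \cite{BS}. In a fixed Wiener chaos, asymptotic normality is decided by the fourth moment \cite{NuP}, and for vectors it can be checked one component at a time \cite{PT}. Both facts have free counterparts.

\begin{theorem}[See \cite{KNPS,NPS}]\label{t:NPS}
For $i=1,\dots,d$, let $F_k^{(i)}=I^S(h_k^{(i)})$ be self-adjoint Wigner integrals of fixed orders $n_i\ge1$, such that $\varphi(F_k^{(i)}F_k^{(j)})\to c(i,j)$ for a positive definite symmetric matrix $c$. As $k\to\infty$, the following are equivalent: {\rm(i)} the vector $(F_k^{(i)})_{i\le d}$ converges in distribution to a semicircular family with covariance $c$; {\rm(ii)} each $F_k^{(i)}$ converges to a semicircular variable of variance $c(i,i)$; {\rm(iii)} $\varphi[(F_k^{(i)})^4]\to2c(i,i)^2$ for each $i$.
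\end{theorem}

For fully symmetric kernels, the classical and the free conditions coincide. This gives the {\it Wiener-Wigner transfer principle} of \cite{KNPS,NPS}: a Gaussian limit on one side is equivalent to a semicircular limit on the other. A non-central version for the second chaos is in \cite{NPoly}.

Random matrices provide a more direct passage between the two theories. A non-commutative polynomial in independent GUE matrices has its entries in a finite sum of Wiener chaoses and, by Voiculescu's theorem \cite{Voi}, its limit in a finite sum of Wigner chaoses. Most matrix-valued functions of Gaussian variables are not of this form. Nevertheless, many of them have been found, one model at a time, to behave like such polynomials once some new independent Gaussian matrices are introduced. This phenomenon is often called {\it Gaussian equivalence}. It occurs for kernel matrices \cite{CS,LY,DLMY}, random features \cite{Peche}, entrywise functions of invariant matrices \cite{SW} and partial transposes \cite{MP}. Our purpose is to show that it occurs for {\it every} function that is Lipschitz at the scale of the GUE.

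Let $\xi_1,\xi_2,\dots$ be the independent standard Gaussian variables obtained by integrating an orthonormal basis of $L^2(\RR_+)$ against $W$. Each of our random matrices is a locally Lipschitz function of finitely many $\xi_t$, with no restriction on their number. For an $N\times N$ random matrix $X$ we write $\tr=N^{-1}\Tr$ and
\[
\|X\|_p=(E\tr|X|^p)^{1/p},\qquad \cE(X)=\sum_t\|\partial_tX\|_2^2 .
\]
We denote by $\Lip(X)$ the Lipschitz constant of $\xi\mapsto X$, from the Euclidean norm to the unnormalized Hilbert-Schmidt norm. A GUE matrix has $\cE(X)=1$ and $\Lip(X)=N^{-1/2}$. For any Hermitian $X$, the differential has rank at most $N^2$, so that
\begin{equation}\label{e:energy}
\cE(X)\le N\Lip(X)^2 .
\end{equation}
Matrices carrying the index $k$ have size $N_k$.

\begin{definition}\label{d:equiv}
Two families $(Y_k^{(j)})_j$ and $(Z_k^{(j)})_j$ of sequences of Hermitian random matrices are {\it equivalent} if, for all $r\ge1$, all indices $j_1,\dots,j_r$ and all $\lambda_1,\dots,\lambda_r\in\RR$,
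\[
\sup_{b_1,\dots,b_r}\Big|E\tr\prod_{l=1}^r b_l\,e^{\ii\lambda_lY_k^{(j_l)}}-E\tr\prod_{l=1}^r b_l\,e^{\ii\lambda_lZ_k^{(j_l)}}\Big|\longrightarrow0 ,
\]
where the supremum runs over all deterministic matrices of operator norm at most one.
\end{definition}

The following transfer principle is our main result.

\begin{theorem}\label{t:main}
Let $N_k\to\infty$, and let $X_k^{(1)},\dots,X_k^{(d)}$ be Hermitian random matrices such that, for each $i$,
\begin{equation}\label{e:lip}
\sup_k\|X_k^{(i)}\|_4<\infty,\qquad \sup_k\sqrt{N_k}\,\Lip(X_k^{(i)})<\infty .
\end{equation}
Along a subsequence, there exist Hermitian random matrices $Y_k^{(j)}$, $j\ge1$, with the following properties.
\begin{enumerate}
\item The entries of $Y_k^{(j)}$ belong to a Wiener chaos whose order $n_j$ does not depend on $k$, and $\sup_k\|Y_k^{(j)}\|_p<\infty$ for every $p<\infty$.
\item The family $(Y_k^{(j)})_j$ is equivalent to a family of independent GUE matrices. It is therefore asymptotically a free semicircular family, free from all bounded sequences of deterministic matrices.
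\item For every $\eps>0$ there are non-commutative polynomials $P_1,\dots,P_d$, not depending on $k$, and finite tuples $b_k$ of deterministic matrices of norm at most one, such that
\[
\limsup_k\|X_k^{(i)}-P_i(b_k,Y_k)\|_2\le\eps,\qquad i=1,\dots,d .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The representation respects the two chaotic decompositions: the free Wick product of $Y^{(j_1)},\dots,Y^{(j_l)}$, with deterministic coefficients, lies asymptotically in the Wiener chaos of order $n_{j_1}+\dots+n_{j_l}$ (Proposition \ref{p:chaos}). The Lipschitz bound in \eqref{e:lip} is preserved by permutations of the entries, by Lipschitz functional calculus, and by entrywise maps $x\mapsto N^{-1/2}\phi(N^{1/2}x)$ with $\phi$ Lipschitz. By Caffarelli's theorem \cite{Caf}, it also holds for every ensemble that is uniformly log-concave in the sense of the next statement, invariant or not.
\end{remark}

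Here are two consequences of the theorem and of its proof.

\begin{corollary}\label{c:main}
Let $N_k\to\infty$.
\begin{itemize}
\item[\rm(A)] Let $X_k$ and $X_k'$ be tuples satisfying \eqref{e:lip}, uniformly bounded in operator norm, and depending on disjoint sets of variables. Assume that, for every polynomial $P$, the matrices $E[P(X_k)]$ and $E[P(X'_k)]$ are at $\|\cdot\|_2$-distance $o(1)$ from the scalars. Then $X_k$ and $X'_k$ are asymptotically free.
\item[\rm(B)] Let $X_k$ be a $d$-tuple of Hermitian matrices with density proportional to $e^{-N_kV_k}$. Assume that $V_k$ is invariant under simultaneous unitary conjugation, and that $V_k(x)-\frac\kappa2\sum_i\Tr x_i^2$ is convex for some fixed $\kappa>0$. If $E\tr P(X_k)$ converges for every polynomial $P$, then the limit is the distribution of a $d$-tuple in the free group factor $L(\mathbb F_\infty)$.
\end{itemize}
\end{corollary}

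For potentials that are traces of polynomials, or that can be approximated by trace polynomials, results of type (B) and sharper ones are proved in \cite{GS,Jekel}. Here nothing is assumed about the form of $V_k$.

The proof of Theorem \ref{t:main} has two steps, and neither requires a Lipschitz bound or any condition on $N_k$. The first is a Peccati-Tudor theorem for matrices with arbitrary covariance. It concerns the sequences that we call {\it primitive} (Definition \ref{d:prim}). A Hermitian sequence in a fixed chaos is primitive, for instance, if its fourth moments are bounded and the non-trivial contractions of its matrix-valued kernel tend to zero in the normalized Hilbert-Schmidt norm.

\begin{theorem}\label{t:PT}
Let $(Y_k^{(j)})_j$ be a family of sequences of Hermitian matrices, each of which is primitive. Then this family is equivalent to the centered, jointly Gaussian family whose entries have the same covariances.
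\end{theorem}

The second step shows that primitive sequences generate every sequence of bounded energy. This includes diagonal matrices and tensor products, for which no freeness is to be expected.

\begin{theorem}\label{t:energy}
Let $X_k^{(1)},\dots,X_k^{(d)}$ be Hermitian, with $\|X_k^{(i)}\|_4$ and $\cE(X_k^{(i)})$ bounded in $k$. Along a subsequence, there is a countable family of primitive Hermitian sequences $Y_k^{(j)}$ for which Point {\rm(3)} of Theorem \ref{t:main} holds, the $P_i$ being now polynomials in $b_k$ and in finitely many of the matrices $e^{\ii\lambda Y_k^{(j)}}$, $\lambda\in\RR$.
\end{theorem}

Our last result extends Theorem \ref{t:NPS} to random matrices. It involves the influence parameter $v$ of Definition \ref{d:flat}. For a Gaussian matrix, $v^2$ is the operator norm of the covariance matrix of the entries. Convergence in distribution means here convergence of the quantities $E\tr\prod_le^{\ii\lambda_lX_k^{(i_l)}}$. For one matrix, this is weak convergence of the mean spectral measure.

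\begin{theorem}\label{t:fourth}
For $i=1,\dots,d$, let $X_k^{(i)}=I_{n_i}(f_k^{(i)})$ be Hermitian matrices with symmetric kernels of fixed orders $n_i\ge1$. Assume that $v(f_k^{(i)})\to0$, that $\sup_k\|X_k^{(i)}\|_p<\infty$ for some $p>4$, and that
\begin{equation}\label{e:cov}
\big\|E[X_k^{(i)}X_k^{(j)}]-c(i,j)\Id\big\|_1\longrightarrow0
\end{equation}
for a real symmetric matrix $c$. Let $(s_1,\dots,s_d)$ be a semicircular family with covariance $c$. Then the following are equivalent.
\begin{enumerate}
\item $(X_k^{(1)},\dots,X_k^{(d)})$ converges in distribution to $(s_1,\dots,s_d)$.
\item $X_k^{(i)}$ converges in distribution to $s_i$, for every $i$.
\item $E\tr[(X_k^{(i)})^4]\to2c(i,i)^2$, for every $i$.
\end{enumerate}
The moment of order $p$ is needed only for the implication ${\rm(2)}\Rightarrow{\rm(3)}$.
\end{theorem}

\begin{remark}
Theorem \ref{t:NPS} is a special case of Theorem \ref{t:fourth} (see Remark \ref{r:NPS}), while Theorem \ref{t:PT} with $N_k=1$ gives the contraction criterion of \cite{PT}. The assumption $v\to0$ cannot be weakened to $v=O(1)$. Indeed, the matrix $(N^{-1/2}\xi_{i+j})_{i,j}$, with indices modulo $N$, has $v=1$ and $EX^2=\Id$. Its limiting density $|x|e^{-x^2}$ has fourth moment $2$ (see \cite{BM}). All our results concern normalized traces. They give no rates, and no information on extreme eigenvalues.
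\end{remark}

\begin{remark}
Several ideas used below come from earlier work. The free behaviour of Gaussian matrices with small $v$ was discovered in \cite{BBvH}; see also \cite{BKNPW}. The parameters $\sigma$ and $v$ of a matrix chaos are taken from \cite{BLNvH}, which builds on \cite{HP} and estimates the operator norm up to constant or logarithmic factors. Norm bounds for contracted tensors, of the kind in Lemma \ref{l:diag}, are studied systematically in \cite{Zhao}. For scalar polynomials, decompositions into asymptotically Gaussian pieces appear in \cite{DS,HMP,Assaad}, and Theorem \ref{t:energy} is a dimension-free matrix analogue of these. The proof of Theorem \ref{t:PT} starts from the interpolation method of \cite[Chapter 6]{NPbook}.
\end{remark}

Section \ref{s:def} collects the definitions that we need. All proofs are given in Section \ref{s:proofs}.

\section{Definitions and notation}\label{s:def}

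\subsection{Matrix-valued multiple integrals}

Let $H=\CC^m$, where $m$ is the number of Gaussian variables in use. No constant below depends on $m$ or $N$. A {\it kernel} of order $n\ge0$ is an array $f=(f_t)_{t\in[m]^n}$ of $N\times N$ complex matrices, not necessarily symmetric in $t$. The $n$ coordinates of $t$ are its {\it legs}. We set $\langle f,g\rangle=\sum_t\tr(f_t^*g_t)$, $\|f\|_2^2=\langle f,f\rangle$, and
\[
I_n(f)=\sum_tf_t\;{:}\xi_{t_1}\cdots\xi_{t_n}{:}\,,
\]
where the colons denote the classical Wick product. If $f$ is symmetric, then $E\tr[I_n(f)^*I_n(g)]=n!\langle f,g\rangle$, and $I_n(f)$ is Hermitian exactly when all the $f_t$ are. The adjoint of $f$ is the kernel $(f_t^*)_t$.

We write $J_n$ for the entrywise projection onto the $n$th chaos, and $T_\eps=\sum_ne^{-\eps n}J_n$ for the Ornstein-Uhlenbeck semigroup. Recall that $\cE(X)=\sum_nn\|J_nX\|_2^2$.

The {\it Gaussian model} of $Y=I_n(f)$, with $f$ symmetric and $n\ge1$, is
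\[
G(Y)=\sqrt{n!}\,\sum_tf_t\,\gamma^{(n)}_t ,
\]
where the $\gamma_t^{(n)}$ are further independent standard Gaussian variables. The map $G$ preserves all covariances between entries.

\subsection{Contractions and flattenings}

Let $\pi$ match some legs of $f$ with some legs of $g$. The {\it contraction} $f\frown_\pi g$ is obtained from the matrix products $f_sg_t$ by identifying the matched indices and summing over them. For the empty matching we write $f\otimes g$. The product formula reads
\begin{equation}\label{e:product}
I_n(f)I_{n'}(g)=\sum_\pi I_{n+n'-2|\pi|}(f\frown_\pi g).
\end{equation}
A {\it diagram} on kernels $f^1,\dots,f^r$ is a pairing of all their legs in which no kernel is linked to itself. Its {\it value} is the normalized trace of the matrix obtained by performing all the contractions. By \eqref{e:product}, $E\tr[I_{n_1}(f^1)\cdots I_{n_r}(f^r)]$ is the sum of the values of all diagrams.

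\begin{definition}\label{d:flat}
Let $f$ be a kernel of order $n$ and let $A\subset[n]$. We arrange the numbers $(f_t)_{ij}$ into a matrix in two ways.
\begin{itemize}
\item The matrix $f_A$ has rows indexed by $(i,t_A)$ and columns indexed by $(j,t_{A^c})$.
\item The matrix $f^A$ has rows indexed by $(i,j,t_{A^c})$ and columns indexed by $t_A$.
\end{itemize}
With $\|\cdot\|$ denoting the operator norm, we put
\[
\sigma(f)=\max_A\|f_A\|,\qquad v(f)=\max_{A\ne\emptyset}\|f^A\| ,
\]
and $v(f)=0$ if $n=0$. Schatten norms of rectangular matrices are always normalized by $N$, that is, $\|x\|_p^p=N^{-1}\Tr|x|^p$. Finally,
\[
\theta(f)=\max_{\emptyset\ne A\ne[n]}\ \inf\{\|x\|+\|y\|_2:\ f_A=x+y\},
\]
and $\theta(f)=0$ if $n\le1$.
\end{definition}

These three seminorms are invariant under adjoints and under permutations of the legs. One has
\begin{equation}\label{e:theta}
\theta(f)\le\|f\|_2\le\sigma(f),\qquad \theta(f)\le2\max_{\emptyset\ne A\ne[n]}\|f_A\|_4 .
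\end{equation}
For the last inequality, split the singular values of $f_A$ at the level $\|f_A\|_4$. If $f$ is symmetric with Hermitian coefficients, then $\|f_A\|_4^2$ is the $\|\cdot\|_2$-norm of the contraction of $f$ with itself along $|A|$ legs. The first-order kernel of $G(I_n(f))$ has parameters $\sigma$ and $v$ at most $\sqrt{n!}$ times those of $f$.

\begin{definition}\label{d:prim}
A sequence $X_k$ is {\it uniformly square integrable} if, for every $\eps>0$, there are random matrices $B_k$, uniformly bounded in operator norm, such that $\limsup_k\|X_k-B_k\|_2\le\eps$. A bound on $\|X_k\|_4$ is sufficient. A sequence $I_n(f_k)$, with $n\ge1$ fixed and $f_k$ symmetric, is {\it primitive} if it is uniformly square integrable and $\theta(f_k)\to0$.
\end{definition}

\subsection{Limit algebras}

Fix a free ultrafilter $\omega$ on $\mathbb N$. Let $(\cR,\tau)$ be the tracial ultraproduct of the algebras of bounded $N_k\times N_k$ random matrices, with traces $E\tr$. Let $\cM\subset\cR$ be the subalgebra of deterministic sequences. The conditional expectation $E_\cM$ is computed by taking expectations term by term.

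We use the following standard facts (see e.g.\ \cite{Ray}). The elements of $L^2(\cR)$ are represented by the sequences that are uniformly square integrable along $\omega$, and Lipschitz functional calculus acts term by term. Sequences bounded in every $\|\cdot\|_p$, $p<\infty$, represent elements of $\bigcap_{p<\infty}L^p(\cR)$, whose products and traces are also computed term by term.

An element of $L^2(\cR)$ has {\it order} $n$ if it has a representative $I_n(f_k)$. We always take $f_k$ symmetric, and with Hermitian coefficients if the element is self-adjoint. Since $J_n$ is a contraction, the elements of order $n$ form a closed subspace. An element of order $n\ge1$ is {\it primitive} if $\lim_\omega\theta(f_k)=0$. By \eqref{e:theta}, this does not depend on the representative. It is {\it spread} if $\lim_\omega v(f_k)=0$ for some representative. The primitive elements of order $n$ form a closed $\cM$-bimodule, stable under adjoints. The same is true of the spread ones, closedness following from a diagonal argument.

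A self-adjoint family $(Y^{(j)})_j$ in $\cR$ is {\it $\cM$-semicircular} \cite{Shl} if each moment $E_\cM[Y^{(j_1)}b_1\cdots b_{r-1}Y^{(j_r)}]$, with $b_l\in\cM$, is the sum over the non-crossing pairings of $[r]$ of the corresponding nested compositions of the maps
\[
\eta_{ij}(b)=E_\cM[Y^{(i)}bY^{(j)}].
\]
If the $\eta_{ij}(1)$ are real scalars, such a family is an ordinary semicircular family. If $\eta_{ij}(b)=c(i,j)\tau(b)1$ with $c$ real, it is moreover free from $\cM$.

\section{Proofs of the main results}\label{s:proofs}

\subsection{Two estimates on kernels}

\begin{lemma}\label{l:diag}
{\rm(a)} If $h=f\frown_\pi g$, then $\sigma(h)\le\sigma(f)\sigma(g)$, and
\begin{align*}
\|h\|_2&\le\min\{\sigma(f)\|g\|_2,\ \|f\|_2\,\sigma(g)\},\\
v(h)&\le\max\{v(f)\sigma(g),\ \sigma(f)v(g)\}.
\end{align*}
In particular, the value of a diagram is at most $\prod_l\sigma(f^l)$ in modulus, and $\|I_n(f)\|_p\le C_{n,p}\,\sigma(f)$ for $p<\infty$.

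{\rm(b)} If a diagram on four kernels links $f^1$ to $f^3$ and $f^2$ to $f^4$, then its value is at most $\|f^1\|_2\,v(f^2)\,v(f^3)\,\|f^4\|_2$ in modulus.
\end{lemma}

\begin{proof}
(a) Let $A$ be a set of legs of $h$. Let $A_1$ consist of those coming from $f$, and let $A_2$ consist of those coming from $g$ together with the matched legs of $g$. Up to a reordering of tensor factors,
\[
h_A=(f_{A_1}\otimes\Id)(g_{A_2}\otimes\Id).
\]
This gives the bound on $\sigma(h)$. When $A$ is the set of all legs coming from $f$, the identity factors are absent, and we get the bound on $\|h\|_2$.

Suppose now that $A_1\ne\emptyset$. To apply $h^A$ to a vector, first apply $f^{A_1}$, which produces both matrix indices of $f$ and all its other legs. Then apply $g$, as a map from its row index and its legs in $A_2$ to its column index and its other legs. This second map is the transpose of $g_{A_2}$, so that $\|h^A\|\le v(f)\sigma(g)$. If $A$ contains only legs of $g$, exchange the roles of $f$ and $g$.

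(b) View $f^4$ as a vector, of Euclidean norm $\sqrt N\|f^4\|_2$. Apply $f^2$ to it, as a map from the legs linked to $f^4$ to all the other indices of $f^2$. Then apply $f^3$, as a map from all its indices except the legs linked to $f^1$, to those legs. These two maps have norms at most $v(f^2)$ and $v(f^3)$. The value of the diagram is $N^{-1}$ times the pairing of the resulting vector with $f^1$.
\end{proof}

The next lemma shows that the chaos components of a bounded function have bounded $\sigma$, and that a Lipschitz bound controls $v$.

\begin{lemma}\label{l:herm}
Let $B$ be a random matrix with $\|B\|\le R$ almost surely. Let $n\ge1$ and $h_t=E[B\;{:}\xi_{t_1}\cdots\xi_{t_n}{:}]$, so that $J_nB=I_n(h)/n!$. Then
\[
\sigma(h)\le n^{n/2}R,\qquad v(h)\le\sqrt2\,n^{n/2}\Lip(B).
\]
\end{lemma}

\begin{proof}
Write $\xi=n^{-1/2}(\xi^1+\dots+\xi^n)$, with independent standard Gaussian vectors $\xi^l$. The conditional expectation of $\xi^1_{t_1}\cdots\xi^n_{t_n}$ given $\xi$ is $n^{-n/2}\,{:}\xi_{t_1}\cdots\xi_{t_n}{:}$. Hence
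\[
h_t=n^{n/2}E[B(\xi)\,\xi^1_{t_1}\cdots\xi^n_{t_n}].
\]
If $x$ is a tensor with legs in $A$, and possibly other indices, put $\tilde x=\sum_{t_A}x_{t_A}\prod_{l\in A}\xi^l_{t_l}$. For the Euclidean norms one has $E|\tilde x|^2=|x|^2$.

For unit vectors $x\in\CC^N\otimes H^{\otimes A}$ and $y\in\CC^N\otimes H^{\otimes A^c}$, we obtain
\[
|\langle x,h_Ay\rangle|=n^{n/2}|E\langle\tilde x,B\tilde y\rangle|\le n^{n/2}R .
\]
Next, $\|h^A\|$ is the supremum of $n^{n/2}|E[\tilde x\,\Tr(B\tilde y)]|$ over Euclidean unit vectors $x\in H^{\otimes A}$ and $y\in M_N(\CC)\otimes H^{\otimes A^c}$. Let $A\ne\emptyset$ and condition on $(\xi^l)_{l\notin A}$. Then $\tilde x$ is centered with variance one, and $\Tr(B\tilde y)$ is a complex function of $(\xi^l)_{l\in A}$ with Lipschitz constant at most $\Lip(B)|\tilde y|$. By the Gaussian Poincar\'e inequality, its conditional variance is at most $2\Lip(B)^2|\tilde y|^2$. The Cauchy-Schwarz inequality concludes the proof.
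\end{proof}

Suppose that $I_n(f_k)$ is uniformly square integrable. Applying $J_n$ to its bounded approximations, we see that $f_k$ can be approximated in $\|\cdot\|_2$, to any fixed accuracy, by symmetric kernels with bounded $\sigma$. By Lemma \ref{l:diag}(a), the Gaussian models are then uniformly square integrable too. Thus $G$ defines an isometry from the elements of order $n$ into $L^2(\cR)$. The same argument shows that an element of order $n$ which belongs to $\cR$ has a representative with bounded $\sigma$.

\subsection{Primitive matrices behave as Gaussian matrices}

The key step is the following statement. It implies Theorem \ref{t:PT}, because $\omega$ is arbitrary and because sequences of matrices attaining the supremum in Definition \ref{d:equiv} define elements of $\cM$.

\begin{proposition}\label{p:gauss}
Let $(Y^{(j)})_j$ be self-adjoint primitive elements of $L^2(\cR)$, of orders $n_j$. There is a trace-preserving isomorphism from $W^*(\cM,(Y^{(j)})_j)$ onto $W^*(\cM,(G(Y^{(j)}))_j)$ which fixes $\cM$ and whose extension to $L^2$ sends $Y^{(j)}$ to $G(Y^{(j)})$.
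\end{proposition}

\begin{proof}
We work with representatives and omit the index $k$. Let
\[
F(Z)=\tr\prod_{l=1}^rb_l\,e^{\ii\lambda_lZ^{(j_l)}},\qquad\|b_l\|\le1 .
\]
It suffices to show that $EF(Y)-EF(G(Y))\to0$ along $\omega$.

\smallskip
{\it Step 1: interpolation.} By Duhamel's formula, the second derivative of $F$ in the coordinates $i$ and $j$ has the form
\[
\partial_i\partial_jF(Z)[U,V]=\int\tr[U\,B_\alpha(Z)\,V\,B'_\alpha(Z)]\,\nu_{ij}(d\alpha).
\]
Here $\nu_{ij}$ is a complex measure of total variation at most $(\sum_l|\lambda_l|)^2$. The matrices $B_\alpha(Z)$ and $B'_\alpha(Z)$ are products of the $b_l$ and of unitary exponentials. They have norm at most one, and they are Lipschitz in $Z$ for the Hilbert-Schmidt norm, with a constant depending only on the $\lambda_l$.

Put $Z_s=\sqrt s\,Y+\sqrt{1-s}\,G(Y)$, and define
\[
\Gamma_{ij}=\frac1{n_i}\sum_t\partial_tY^{(i)}\otimes\partial_tY^{(j)},\qquad (U\otimes V)(B,B')=\tr[UBVB'],
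\]
so that $\Gamma_{ij}$ takes values in $M_N(\CC)\otimes M_N(\CC)$ and $E\Gamma_{ij}=E[Y^{(i)}\otimes Y^{(j)}]$. Gaussian integration by parts gives
\[
\frac d{ds}EF(Z_s)=\frac12\sum_{i,j}\int E\big[(\Gamma_{ij}-E\Gamma_{ij})(B_\alpha(Z_s),B'_\alpha(Z_s))\big]\,\nu_{ij}(d\alpha).
\]
The energies of $B_\alpha(Z_s)$ and $B'_\alpha(Z_s)$ in the variables $\xi$ are bounded, since $\cE(Y^{(j)})=n_j\|Y^{(j)}\|_2^2$.

Fix $i$ and $j$, write $Y^{(i)}=I_n(f)$ and $Y^{(j)}=I_{n'}(f')$, and set
\[
\Delta(B,B')=E[(\Gamma_{ij}-E\Gamma_{ij})(B,B')].
\]
It remains to show that $\Delta(B,B')\to0$, uniformly over random matrices $B,B'$ of norm at most one and of bounded energy. Below, $C$ may depend on the orders and on the bounds for $\|f\|_2$, $\|f'\|_2$ and the energies.

\smallskip
{\it Step 2: smoothing.} The quantity $\Delta$ is linear in each of $f'$, $B$ and $B'$. The Cauchy-Schwarz inequality gives
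\begin{align*}
|\Delta(B,B')|&\le C\|f'\|_2\,\|B\|_\infty\|B'\|_\infty,\\
|\Delta(B,B')|&\le C\sigma(f')\min\{\|B\|_4\|B'\|_\infty,\ \|B\|_\infty\|B'\|_4\}.
\end{align*}
For the second bound, note that $\sum_t\|B\,\partial_tY^{(j)}\|_2^2\le\|B\|_4^2\,\|\sum_t(\partial_tY^{(j)})^2\|_2$, and similarly with $B'$ on the right. The last factor is at most $C\sigma(f')^2$ by Lemma \ref{l:diag}(a). The term $E\Gamma_{ij}$ is treated in the same way, by evaluating $Y$ at an independent copy of $\xi$.

Let $\delta>0$. As observed after Lemma \ref{l:herm}, along $\omega$ the kernel $f'$ is within $\delta$ of a symmetric kernel with Hermitian coefficients and with $\sigma\le R_\delta$. Let $T_\eps$ act on the variables $\xi$. Then $\|T_\eps B\|_\infty\le1$ and $\|B-T_\eps B\|_2^2\le\eps\,\cE(B)$, so that $\|B-T_\eps B\|_4\le C\eps^{1/4}$. The same holds for $B'$. Therefore
\begin{equation}\label{e:smooth}
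|\Delta(B,B')-\Delta(T_\eps B,T_\eps B')|\le C(\delta+R_\delta\,\eps^{1/4}).
\end{equation}

Let $\beta=D^aT_\eps B$ and $\beta'=D^{a'}T_\eps B'$ be the random kernels formed by the partial derivatives of orders $a,a'\le n+n'$. By Mehler's formula, $\beta(\xi)$ is $(e^{2\eps}-1)^{-a/2}$ times the kernel that Lemma \ref{l:herm} associates with the function $\xi'\mapsto B(e^{-\eps}\xi+\sqrt{1-e^{-2\eps}}\,\xi')$. Hence, almost surely,
\begin{equation}\label{e:beta}
\sigma(\beta)\le C_\eps,\qquad\sigma(\beta')\le C_\eps .
\end{equation}

\smallskip
{\it Step 3: diagrams.} By the product formula, $\Gamma_{ij}-E\Gamma_{ij}$ is a fixed linear combination of multiple integrals. Their kernels are obtained by joining $p$ legs of $f$ to $p$ legs of $f'$, where $p\ge1$ and $2p<n+n'$. We integrate by parts in the remaining legs and use the Leibniz rule. This writes $\Delta(T_\eps B,T_\eps B')$ as a fixed linear combination of expected values of diagrams on $f,\beta,f',\beta'$, in this cyclic order. In each diagram $f$ is linked to $f'$, and at least one of $f,f'$ is also linked to $\beta$ or to $\beta'$. By cyclic symmetry, we may assume that this one is $f$.

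Cut the string $\beta,f',\beta'$ into two pieces that are both linked to $f$. To do so, cut after $\beta$ if $f$ is linked to $\beta$, and before $\beta'$ otherwise. Contract each piece into a single kernel, and call these $y$ and $z$. By \eqref{e:beta} and Lemma \ref{l:diag}(a), both have $\|\cdot\|_2\le C_\eps$, and one of them has $\sigma\le C_\eps$.

Let $A$, $A'$ and $A''$ be, respectively, the legs of $f$ linked to $z$, the legs of $y$ linked to $f$, and the legs of $z$ linked to $y$. The value of the diagram is
\[
N^{-1}\Tr(f_A\,u),\qquad u=y_{A'}\,z_{A''}.
\]
By H\"older's inequality, $\|u\|_1\le C_\eps$ and $\|u\|_2\le C_\eps$. Since $\emptyset\ne A\ne[n]$, the value is at most $C_\eps\theta(f)$ in modulus. Together with \eqref{e:smooth}, this yields
\[
|\Delta(B,B')|\le C(\delta+R_\delta\,\eps^{1/4})+C_\eps\big(\theta(f)+\theta(f')\big).
\]
We let $k\to\omega$, then $\eps\to0$, and finally $\delta\to0$.
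\end{proof}

\begin{proposition}\label{p:semi}
Let $(Y^{(j)})_j$ be self-adjoint elements of $L^2(\cR)$ that are primitive and spread, and assume that each $E_\cM[(Y^{(j)})^2]$ is bounded. Then the $Y^{(j)}$ belong to $\cR$ and form an $\cM$-semicircular family.
\end{proposition}

\begin{proof}
By Proposition \ref{p:gauss}, we may replace the $Y^{(j)}$ by their Gaussian models. Let $Z$ be one of these, with $E_\cM[Z^2]\le K$. It is represented by Gaussian matrices $Z_k$ whose parameter $v$ tends to zero along $\omega$.

Let $q_k$ be the spectral projection of $E[Z_k^2]$ for $[0,K+1]$, and let $q=(q_k)\in\cM$. Then
\[
(K+1)\,\tau(1-q)\le\|Z(1-q)\|_2^2\le K\tau(1-q),
\]
so that $q=1$. Hence $q_kZ_kq_k$ also represents $Z$. Its kernel has $\sigma\le\sqrt{K+1}$, and still $v\to0$.

With these representatives, expand a mixed moment with deterministic coefficients by Wick's formula. If a pairing has a crossing, divide the cycle into four arcs, each containing one endpoint of the two crossing pairs. Contract each arc into one kernel. By Lemma \ref{l:diag}(a), these four kernels have bounded $\sigma$ and vanishing $v$. By Lemma \ref{l:diag}(b), the contribution of the pairing tends to zero. The non-crossing pairings give the required moment formula. In particular $\tau(Z^{2r})\le4^r(K+1)^r$ for all $r$, so that $Z$ is bounded.
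\end{proof}

\subsection{Primitive matrices generate}

Let $h$ be a kernel of order $n$, and let $0<a<n$ and $\delta>0$. We denote by $h^{a,\delta}$ the kernel $u$ such that $u_{[a]}$ is obtained from $h_{[a]}$ by keeping only the singular values larger than $\delta$.

Consider vector spaces $\sC_n$, $n\ge0$, of sequences of kernels of order $n$ with bounded $\sigma$. We call the class $\sC=(\sC_n)_n$ {\it admissible} if it satisfies two conditions.
\begin{itemize}
\item[(i)] It is stable under adjoints, permutations of legs and contractions.
\item[(ii)] For $h\in\sC_n$, $0<a<n$ and $\delta>0$, the sequence $h^{a,\delta}$ coincides for large $k$ with a finite sum of products $y\otimes z$, where $y\in\sC_a$ and $z\in\sC_{n-a}$.
\end{itemize}

\begin{lemma}\label{l:adm}
Fix, for each $k$, a finite set of Gaussian variables. The class of all sequences of kernels in these variables with bounded $\sigma$ is admissible. So is the subclass defined by $v=O(N_k^{-1/2})$.
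\end{lemma}

\begin{proof}
Condition (i) follows from Lemma \ref{l:diag}(a). For (ii), note that $h_{[a]}$ has at most $N\sigma(h)^2/\delta^2$ singular values larger than $\delta$. Arrange them into a bounded number of groups of size at most $N$. The truncated singular value decomposition becomes
\begin{equation}\label{e:svd}
\sum_lU_l\Lambda_lV_l^*=\sum_l\big(h_{[a]}V_l\big)\big(\Lambda_l^{-1}U_l^*h_{[a]}\big).
\end{equation}
After padding with zeros, the first factor is $y_{[a]}$ for an $N\times N$ kernel $y$ of order $a$, and the second is $z_\emptyset$ for an $N\times N$ kernel $z$ of order $n-a$. Their product is $(y\otimes z)_{[a]}$.

Each matrix $y_A$ or $y^A$ is obtained from $h_A$ or $h^A$ by composing with $V_l$ or its transpose, tensored with an identity. Hence $\sigma(y)\le\sigma(h)$ and $v(y)\le v(h)$. In the same way, $\sigma(z)\le\sigma(h)/\delta$ and $v(z)\le v(h)/\delta$.
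\end{proof}

\begin{proposition}\label{p:gen}
Let $\sC$ be admissible, and let $\cH_n$ be the closure of $I_n(\sC_n)$ in $L^2(\cR)$. Let $\cN$ be the von Neumann algebra generated by $\sC_0$ and by the self-adjoint primitive elements of the spaces $\cH_n$, $n\ge1$. Then $\cH_n\subset L^2(\cN)$ for every $n$.
\end{proposition}

\begin{proof}
We argue by induction on $n$. The cases $n=0,1$ are clear, since every element of order one is primitive. Let $n\ge2$, and let $\cD_n\subset\cH_n$ be the closed span of the elements $I_n(y\otimes z)$, with $y\in\sC_a$, $z\in\sC_{n-a}$ and $0<a<n$.

By induction and Lemma \ref{l:diag}(a), both $I_a(y)$ and $I_{n-a}(z)$ belong to $L^4(\cN)$. By \eqref{e:product}, their product differs from $I_n(y\otimes z)$ by a sum of elements of the spaces $\cH_{n'}$, $n'<n$. Thus $\cD_n\subset L^2(\cN)$. It is therefore enough to show that every element $I_n(f)\in\cH_n$ orthogonal to $\cD_n$ is primitive.

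In the following, norms and inner products are limits along $\omega$. Fix $0<a<n$ and $\delta>0$, and choose a symmetric $h\in\sC_n$ with $\|f-h\|_2\le\delta$. Put $u=h^{a,\delta}$. Then $I_n(u)\in\cD_n$, so that $\langle f,u\rangle=0$, and
\[
\|u\|_2^2=\langle h,u\rangle=\langle h-f,u\rangle\le\delta\|u\|_2 .
\]
Now write $f_{[a]}=(h-u)_{[a]}+(f-h+u)_{[a]}$. The first term has operator norm at most $\delta$, and the second has $\|\cdot\|_2$-norm at most $2\delta$. Since $f$ is symmetric and $a,\delta$ are arbitrary, $\lim_\omega\theta(f_k)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:energy}]
Let $\sC$ be the first class of Lemma \ref{l:adm}, in the variables on which the $X_k^{(i)}$ depend. Let $B_k$ be obtained from $X_k^{(i)}$ by truncating its eigenvalues at $\pm R$. This truncation is the Hilbert-Schmidt projection onto a convex set, so it increases neither $\cE$ nor $\Lip$. Moreover,
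\[
\|X_k^{(i)}-B_k\|_2\le\frac{\|X_k^{(i)}\|_4^2}R,\qquad\Big\|B_k-\sum_{n<q}J_nB_k\Big\|_2^2\le\frac{\cE(X_k^{(i)})}q .
\]
By Lemma \ref{l:herm}, the kernels of $(J_nB_k)_k$ belong to $\sC_n$. Proposition \ref{p:gen} then shows that $X^{(i)}\in L^2(\cN)$.

Consequently, $X^{(i)}$ is an $L^2$-limit of polynomials in elements of $\cM$ and in exponentials of self-adjoint primitive elements. Only countably many of these elements are involved. The approximations, the uniform square integrability and the relations $\theta\to0$ thus amount to countably many conditions on limits along $\omega$. They hold simultaneously along a subsequence.
\end{proof}

\subsection{The transfer principle}

Let $(E_\alpha)$ be an orthogonal basis of the $N\times N$ Hermitian matrices with $\Tr E_\alpha^2=1/N$. Then $\sum_\alpha E_\alpha bE_\alpha=\tr(b)\Id$, and $\sum_\alpha\xi_\alpha E_\alpha$ is a GUE matrix.

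\begin{proof}[Proof of Theorem \ref{t:main}]
{\it Step 1: generators.} By \eqref{e:energy}, the energies are bounded. By the second bound of Lemma \ref{l:herm}, the previous proof applies with the class $\sC$ defined by $v=O(N_k^{-1/2})$. All the elements of the corresponding spaces $\cH_n$, $n\ge1$, are spread. We obtain countably many self-adjoint, primitive and spread elements which, together with $\cM$, generate an algebra whose $L^2$-space contains the $X^{(i)}$. Let $\cK_n\subset\cH_n$ be the closed $\cM$-bimodule generated by those of order $n$.

\smallskip
{\it Step 2: the bimodules $\cK_n$.} Let $\cL=L^2(\cM)\otimes L^2(\cM)$ be the coarse bimodule, with the involution $(a\otimes b)^*=b^*\otimes a^*$. We write $\cL^\infty$ for the direct sum of countably many copies of it.

For deterministic matrices $a_l,b_l$, the map $x\mapsto\sum_la_lxb_l$ on $M_N(\CC)$ has Hilbert-Schmidt norm $N\|\sum_la_l\otimes b_l\|_{L^2(\tr\otimes\tr)}$. Composing it with $f^{[n]}$, we get
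\[
\Big\|\sum_la_l\,I_n(f)\,b_l\Big\|_2^2\le n!\,N\,v(f)^2\,\Big\|\sum_la_l\otimes b_l\Big\|^2_{L^2(\tr\otimes\tr)} .
\]
Thus, for $f\in\sC_n$, the map $a\otimes b\mapsto aI_n(f)b$ extends to a bounded bimodule map $\cL\to\cH_n$. The ranges of these maps span a dense subspace.

It follows that every non-zero closed sub-bimodule of $\cH_n$ receives a non-zero bimodule map from $\cL$. By polar decomposition, it contains a non-zero sub-bimodule that embeds isometrically into $\cL$. By Zorn's lemma, $\cK_n$ is a direct sum of such sub-bimodules, and the sum is countable since $\cK_n$ is countably generated. We obtain an isometric bimodule map $\iota:\cK_n\to\cL^\infty$.

Put $\iota'(x)=\iota(x^*)^*$. The bimodule map
\[
x\longmapsto\Big(\frac{\iota x+\iota'x}2,\ \frac{\iota x-\iota'x}{2\ii}\Big)
\]
is isometric and commutes with the involutions. Hence $\cK_n\oplus\cK_n'\cong\cL^\infty$ as involutive bimodules, for some $\cK_n'$. Since $\cL^\infty\cong(\cL^\infty)^\infty$, we deduce that
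\begin{equation}\label{e:absorb}
\cK_n\oplus\cL^\infty\cong\cK_n\oplus(\cK_n\oplus\cK'_n)^\infty\cong(\cK_n\oplus\cK'_n)^\infty\cong\cL^\infty .
\end{equation}

\smallskip
{\it Step 3: the semicircular family.} For each $n\ge1$, use new variables $\xi_t$ to form infinitely many independent copies of the matrix
\[
(n!)^{-1/2}\sum_\alpha E_\alpha\;{:}\xi_\alpha^n{:}\,,
\]
leaving infinitely many variables unused. The kernel of this matrix has $\sigma\le1$, while $v$ and $\theta$ are at most $N^{-1/2}$. The copies are therefore primitive and spread. They generate an involutive bimodule isomorphic to $\cL^\infty$ and orthogonal to $\cK_n$.

Thus the left-hand side of \eqref{e:absorb} is realized by primitive and spread elements of order $n$. Consider those that correspond to the vectors $1\otimes1$ in the summands of the right-hand side. Let $(Y^{(j)})_{j\ge1}$ enumerate them, over all $n$. They are self-adjoint, and
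\[
E_\cM[Y^{(i)}bY^{(j)}]=\delta_{ij}\,\tau(b)1,\qquad b\in\cM .
\]
By Proposition \ref{p:semi}, they form a standard semicircular family in $\cR$, free from $\cM$. Each $\cK_n$ lies in the closed span of the sets $\cM Y^{(j)}\cM$, so that
\[
X^{(1)},\dots,X^{(d)}\in L^2\big(W^*(\cM,(Y^{(j)})_j)\big)\cong L^2\big(\cM*L(\mathbb F_\infty)\big).
\]

\smallskip
{\it Step 4: conclusion.} Being bounded, each $Y^{(j)}$ has a representative in its chaos with bounded $\sigma$. This gives Point (1). Along $\omega$, Point (3) follows from the density of polynomials. By Proposition \ref{p:semi}, independent GUE matrices also form a standard semicircular family free from $\cM$, which gives Point (2) along $\omega$. Since $\|e^{\ii\lambda Y}-e^{\ii\lambda'Y}\|_2\le|\lambda-\lambda'|\,\|Y\|_2$, it is enough to consider rational $\lambda_l$ in Definition \ref{d:equiv}. We are left with countably many conditions, and we pass to a subsequence.
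\end{proof}

We now compare the two chaotic decompositions. The {\it free Wick product} associated with a word $b_0Y^{(j_1)}b_1\cdots Y^{(j_l)}b_l$, where $b_0,\dots,b_l\in\cM$, is its component orthogonal to all shorter words. For fixed $l$, these products span a dense subspace of the $l$th Wigner chaos of $(Y^{(j)})_j$ with coefficients in $\cM$.

\begin{proposition}\label{p:chaos}
For the family constructed above, the free Wick product $w$ associated with $b_0Y^{(j_1)}b_1\cdots Y^{(j_l)}b_l$ has order $n=n_{j_1}+\dots+n_{j_l}$.
\end{proposition}

\begin{proof}
Let $\xi'$ be an independent copy of the variables used so far. Substituting $e^{-\eps}\xi+\sqrt{1-e^{-2\eps}}\,\xi'$ for $\xi$ defines a trace-preserving embedding $\rho$ of $W^*(\cM,(Y^{(j)})_j)$ into $\cR$, which fixes $\cM$. The elements $\rho(Y^{(j)})$ are primitive and spread, and
\[
E_\cM[Y^{(i)}b\,\rho(Y^{(j)})]=\delta_{ij}\,e^{-\eps n_j}\tau(b)1 .
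\]
By Proposition \ref{p:semi}, the $Y^{(j)}$ and the $\rho(Y^{(j)})$ together form a semicircular family free from $\cM$. The isometry property of free Wick products then gives
\[
\sum_{q\ge0}e^{-\eps q}\lim_\omega\|J_qw_k\|_2^2=\tau(w^*\rho(w))=e^{-\eps n}\|w\|_2^2
\]
for every $\eps>0$. Hence $\lim_\omega\|J_nw_k\|_2=\|w\|_2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:main}]
(A) Carry out the above construction for $X$ and for $X'$, with disjoint sets of variables. This gives two families $Y$ and $Y'$, whose mixed covariance maps vanish. By Proposition \ref{p:semi}, their union is a standard semicircular family free from $\cM$. Hence $W^*(\cM,Y)$ and $W^*(\cM,Y')$ are free with amalgamation over $\cM$. By assumption, $E_\cM$ coincides with $\tau$ on polynomials in $X$ and on polynomials in $X'$. Therefore $X$ and $X'$ are free, for every $\omega$.

(B) Let $\xi$ be a standard Gaussian vector in the space of $d$-tuples of Hermitian matrices. By Caffarelli's contraction theorem \cite{Caf}, the Brenier map from the law of $\xi$ to that of $X_k$ is $(\kappa N_k)^{-1/2}$-Lipschitz. Being unique, it commutes with unitary conjugation. We use it to realize $X_k$ as a function of $\xi$.

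The means $EX_k^{(i)}$ are bounded scalars. Gaussian concentration and a union bound over a net of the unit sphere of $\CC^{N_k}$ show that $P(\|X_k^{(i)}\|>R)\to0$ for large $R$. Since all moments are bounded, $X$ is a tuple in $\cR$ whose distribution is the given limit.

Let $\sC$ be the class of sequences of kernels with bounded $\sigma$ and with $v=O(N_k^{-1/2})$ that are invariant under the action of $U(N_k)$ on the matrix indices and on all the legs. It contains the kernels of the chaos components of the truncations of $X_k^{(i)}$, and $\sC_0$ consists of scalars.

We claim that $\sC$ is admissible. Condition (i) is clear. For (ii), note that $h_{[a]}$ is an intertwiner, so its right singular subspaces with singular value larger than $\delta$ are invariant. Their total dimension is $O(N)$. They lie in a multiple of $(\CC^N)^{\otimes(q+1)}\otimes(\overline{\CC^N})^{\otimes q}$, where $q=n-a$. The irreducible constituents of this representation are indexed by pairs of partitions $(\mu,\nu)$ with $|\mu|=|\nu|+1\le q+1$. By Weyl's formula, their dimensions are of order $N^{|\mu|+|\nu|}$. For large $N$, only the defining representation $\CC^N$ can therefore occur in these singular subspaces. In \eqref{e:svd} we may then take $\Lambda_l$ scalar, and $U_l,V_l$ intertwiners defined on $\CC^N$. The kernels $y$ and $z$ are invariant, and the claim follows.

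As before, Proposition \ref{p:gen} shows that $X$ belongs to the algebra generated by countably many self-adjoint, primitive and spread elements $Y^{(j)}$. No deterministic matrix is needed now. By invariance, the $E_\cM[Y^{(i)}Y^{(j)}]$ are scalars. By Proposition \ref{p:semi}, $(Y^{(j)})_j$ is an ordinary semicircular family, so the algebra it generates embeds into $L(\mathbb F_\infty)$.
\end{proof}

\subsection{The fourth moment theorem}

\begin{proof}[Proof of Theorem \ref{t:fourth}]
Clearly (1) implies (2), and (2) implies (3) by uniform integrability. Assume (3), and let $X=I_n(f)$ be one of the matrices.

A diagram on four copies of $f$ has the same number $a$ of links between the copies $1,2$ as between the copies $3,4$. It also has the same number $a'$ of links between $1,3$ as between $2,4$. If $a'>0$, its value is at most $v(f)^2\|f\|_2^2$ in modulus, by Lemma \ref{l:diag}(b). If $a'=0$, its value is $\|f_{[a]}\|_4^4$, because $f_{[a]}^*=f_{[n-a]}$. There are $n!^2\binom na^2$ diagrams of this last type. The cases $a=0$ and $a=n$ each contribute $\tr[(EX^2)^2]$. Hence
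\[
E\tr X^4=2\tr[(EX^2)^2]+n!^2\sum_{a=1}^{n-1}\binom na^2\|f_{[a]}\|_4^4+O\big(v(f)^2\|f\|_2^2\big).
\]
Since $\tr[(EX^2)^2]\ge(E\tr X^2)^2$, Condition (3) forces $\|f_{[a]}\|_4\to0$ for $0<a<n$. By \eqref{e:theta}, each sequence $X_k^{(i)}$ is primitive. It is spread by assumption, and \eqref{e:cov} gives $E_\cM[X^{(i)}X^{(j)}]=c(i,j)1$. By Proposition \ref{p:semi}, $(X^{(1)},\dots,X^{(d)})$ is a semicircular family with covariance $c$. Since this holds for every $\omega$, we obtain (1).
\end{proof}

\begin{remark}\label{r:NPS}
To recover Theorem \ref{t:NPS}, we may assume by approximation that each mirror symmetric kernel $h$ involves finitely many basis vectors. Choose any $N_k\to\infty$. Associate with $h$ the symmetrization $f$ of the matrix kernel
\[
\big((t_1,\alpha_1),\dots,(t_n,\alpha_n)\big)\longmapsto h(t_1,\dots,t_n)\,E_{\alpha_1}\cdots E_{\alpha_n}.
\]
Then $I_n(f)$ is Hermitian, and Lemma \ref{l:diag}(a) gives $\sigma(f)\le\|h\|_{L^2}$ and $v(f)\le N^{-1/2}\|h\|_{L^2}$. The expectations in \eqref{e:cov} are scalar, by unitary invariance. By the genus expansion, the mixed moments of these matrices differ from those of the Wigner integrals $I^S(h)$ by $O(N^{-2})$, uniformly over bounded sets of kernels. Theorem \ref{t:fourth} therefore contains Theorem \ref{t:NPS}.
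\end{remark}

\begin{thebibliography}{99}

\bibitem{Assaad} O.J. Assaad (2026). Weak limits of multiple Wiener integrals: representation, extraction, and realization. arXiv:2608.12492.

\bibitem{BBvH} A.S. Bandeira, M.T. Boedihardjo and R. van Handel (2023). Matrix concentration inequalities and free probability. {\it Invent. Math.} {\bf 234}.

\bibitem{BKNPW} A.S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti and R. Wang (2026). Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

\bibitem{BLNvH} A.S. Bandeira, K. Lucca, P. Nizi\'c-Nikolac and R. van Handel (2024). Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.

\bibitem{BS} P. Biane and R. Speicher (1998). Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. {\it Probab. Theory Related Fields} {\bf 112}.

\bibitem{BM} A. Bose and J. Mitra (2002). Limiting spectral distribution of a special circulant. {\it Statist. Probab. Lett.} {\bf 60}.

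\bibitem{Caf} L.A. Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. {\it Comm. Math. Phys.} {\bf 214}.

\bibitem{CS} X. Cheng and A. Singer (2013). The spectrum of random inner-product kernel matrices. {\it Random Matrices Theory Appl.} {\bf 2}.

\bibitem{DS} A. De and R.A. Servedio (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. {\it Proceedings of STOC 2014}.

\bibitem{DLMY} S. Dubova, Y.M. Lu, B. McKenna and H.-T. Yau (2023). Universality for the global spectrum of random inner-product kernel matrices in the polynomial regime. arXiv:2310.18280.

\bibitem{GS} A. Guionnet and D. Shlyakhtenko (2009). Free diffusions and matrix models with strictly convex interaction. {\it Geom. Funct. Anal.} {\bf 18}.

\bibitem{HP} U. Haagerup and G. Pisier (1993). Bounded linear operators between $C^*$-algebras. {\it Duke Math. J.} {\bf 71}.

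\bibitem{HMP} R. Herry, D. Malicet and G. Poly (2024). Limit distributions for polynomials with independent and identically distributed entries. Preprint.

\bibitem{Jekel} D. Jekel (2022). Conditional expectation, entropy, and transport for convex Gibbs laws in free probability. {\it Int. Math. Res. Not.}

\bibitem{KNPS} T. Kemp, I. Nourdin, G. Peccati and R. Speicher (2012). Wigner chaos and the fourth moment. {\it Ann. Probab.} {\bf 40}.

\bibitem{LY} Y.M. Lu and H.-T. Yau (2022). An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308.

\bibitem{MP} J.A. Mingo and M. Popa (2019). Freeness and the partial transposes of Wishart random matrices. {\it Canad. J. Math.} {\bf 71}.

\bibitem{NPbook} I. Nourdin and G. Peccati (2012). {\it Normal Approximations with Malliavin Calculus}. Cambridge University Press.

\bibitem{NPS} I. Nourdin, G. Peccati and R. Speicher (2011). Multidimensional semicircular limits on the free Wigner chaos. arXiv:1107.5135.

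\bibitem{NPoly} I. Nourdin and G. Poly (2012). Convergence in law in the second Wiener/Wigner chaos. arXiv:1205.2684.

\bibitem{NuP} D. Nualart and G. Peccati (2005). Central limit theorems for sequences of multiple stochastic integrals. {\it Ann. Probab.} {\bf 33}.

\bibitem{PT} G. Peccati and C.A. Tudor (2005). Gaussian limits for vector-valued multiple stochastic integrals. {\it S\'eminaire de Probabilit\'es XXXVIII}.

\bibitem{Peche} S. P\'ech\'e (2019). A note on the Pennington-Worah distribution. {\it Electron. Commun. Probab.} {\bf 24}.

\bibitem{Ray} Y. Raynaud (2002). On ultrapowers of non commutative $L_p$ spaces. {\it J. Operator Theory} {\bf 48}.

\bibitem{Shl} D. Shlyakhtenko (1999). $A$-valued semicircular systems. {\it J. Funct. Anal.} {\bf 166}.

\bibitem{SW} R. Speicher and A. Wendel (2024). Entrywise application of non-linear functions on orthogonally invariant matrices. Preprint.

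\bibitem{Voi} D. Voiculescu (1991). Limit laws for random matrices and free products. {\it Invent. Math.} {\bf 104}.

\bibitem{Zhao} G. Zhao (2026). Algebraic transfer of Gaussian chaoses: moment geometry and spectral ideals. arXiv:2607.16724.

\end{thebibliography}

\end{document}
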